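# Pricing Congestion Blind: When Uninformed Incentives Make Information Harmless in Bayesian Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Revealing traffic information can increase congestion. Ferguson, Brown and Marden prevent this with tolls computed from the prior on the latencies and from the signal, and they leave less informed incentives open. We study an operator who knows neither the latencies, the prior nor the signal, and who charges users from the demand, flows and travel times measured afterwards. Users are nonatomic and risk neutral with a common value of time, and edge costs are convex. Total demand is bounded away from zero and infinity, independent of the state, and hidden from the users.

If demand has a known, absolutely continuous density, a single per-minute charge makes every equilibrium optimal given the users' information. This holds for every network, every prior and every finite public or private signalling structure, so information never hurts. For polynomial latencies with $k$ possible degrees, $k$ further independent demand counts replace knowledge of the demand law, provided demand takes at least $k$ values. If demand is fixed, secret route offers to an $\varepsilon$ fraction of users make information harmless at an additive loss of order $\varepsilon$.

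We also prove a dichotomy for parallel networks with polynomial latencies. Either some per-minute charge is optimal, or every anonymous measurement-based toll that makes public information harmless also makes it worthless. Finally, for polynomial latencies with finitely many degrees and charges capped in proportion to travel time, we find the best price of anarchy of any measurement-based toll.

## I. Introduction

The users of a shared infrastructure act on what they know about its condition. Navigation services now tell drivers a great deal about accidents and weather, and a better informed population can produce more congestion [3], [4]. The theory of Bayesian congestion games explains when this happens. The value of signalling is tied to the price of anarchy [5], [6], and full disclosure is guaranteed to be optimal only under restrictions on both the network and the uncertainty [7].

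Incentives offer a remedy. Ferguson, Brown and Marden [1], [2] show that a public signal cannot raise expected latency when it is accompanied by the marginal-cost tolls [8] of the posterior. Related comparisons between responsive and fixed prices appear in [9], [10]. This remedy requires the toll operator to know how the latencies depend on the state, what the prior is, and what users were told. In practice the information comes from third parties and differs between users. The conclusion of [1] therefore proposes the study of incentives that do not depend on the signal or are only partly informed.

The difficulty is that a marginal-cost toll involves the *slope* of a latency function, while a trip reveals only a *value*. Existing methods for unknown latencies learn tolls from repeated equilibria of one unchanging game [11], [12]. They do not apply when the state is redrawn every day. Tolls proportional to measured delay [13] reproduce marginal costs when the functional form of the latencies is known.

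In this work we show that the operator need not learn the slope, because it can make the users account for it. Suppose total demand fluctuates in a way that users cannot foresee. A congestible road is then slow on busy days, and an uncongestible road is not. The operator charges for each minute travelled on busy days and pays for each minute on quiet days. With the right rate, each user's expected bill equals that user's own expectation of the externality, whatever information it is based on. We then determine when a mechanism of this kind exists and how well it can perform under caps.

The underlying integration by parts is classical. It is the likelihood-ratio method of simulation [14], and it appears in incentive contracts [15] and in one-point gradient estimation [16]. Charges based on realized congestion, and regulation that needs no system parameters, have been studied for specific packet and queueing models [17], [18]. To our knowledge, the resulting mechanisms for routing games with arbitrary information, and the converse theorems below, are new.

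A numerical example in Section V compares uncapped charges, capped charges and no charges as a signal becomes more accurate.

## II. Model

### A. Congestion Games

Let $E$ be a finite set of edges. There are finitely many commodities $i$, each with a nonempty set of routes $P\subseteq E$ and a fixed share $q_i>0$ of the traffic, where $\sum_i q_i=1$. A *parallel network* has one commodity, whose routes are the $n\ge2$ single edges.

A random state $\omega$ determines the latency functions $\ell_e$. Each is nonnegative, nondecreasing and continuously differentiable, and the edge cost $x\ell_e(x)$ is convex. We assume that $\ell_e$ and $\ell_e'$ are measurable in $\omega$ and bounded on bounded intervals, uniformly in $\omega$. We speak of *degrees in $\mathcal D$* when every latency is a polynomial

$$\ell_e(x)=\sum_{d\in\mathcal D}\alpha_{e,d}\,x^d,\qquad \alpha_{e,d}\ge0 .$$

Throughout, $0\in\mathcal D\subseteq\mathbb Z_{\ge0}$ and $|\mathcal D|\ge2$. Unlike [1], we allow any coefficient to be zero.

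**Assumption 1.** The total demand $r$ has a law $\nu$ with compact support in $(0,\infty)$. It is independent of $\omega$, and users do not observe it before choosing routes.

Write $m_j=\mathbb E[r^j]$. The fixed-demand model of [1] is the case $\nu=\delta_1$. Demand that can be revealed to users is treated in [1] as part of the state. Here it matters that some of it stays hidden.

### B. Information Signalling

An *information structure* $\pi$ is a finite set of types $s$, each belonging to one commodity, together with shares $p_s(\omega)\ge0$. The shares of the types in commodity $i$ sum to $q_i$. A user knows only her own type.

A *public signal* is a finite partition of the state space, with one type for each commodity and cell. The state may include a random seed, so randomized signals are covered. Other choices of $p_s$ describe private or noisy signals and partly informed populations. We write $\emptyset$ for no signal.

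A strategy $\sigma$ gives each type a distribution $\sigma_s$ over its routes. It produces flow shares, flows and travel times

$$f_e(\omega)=\sum_s p_s(\omega)\sum_{P\ni e}\sigma_{s,P},\qquad x_e=rf_e,\qquad t_e=\ell_e(x_e).$$

The expected total latency is $\mathcal L(\sigma)=\mathbb E\sum_e x_et_e$, a convex function of $\sigma$. Its minimum $\mathcal L^\star(\pi)$ is the best cost achievable with the users' information.

We say that $\pi'$ is *more informative* than $\pi$, written $\pi'\succeq\pi$, if $p_s=\sum_{s'}p'_{s'}Q_{s's}$ for a stochastic matrix $Q$ that preserves commodities. Refining a public signal and informing more users are both examples. The strategy $\sigma'_{s'}=\sum_sQ_{s's}\sigma_s$ reproduces the flows of $\sigma$, so

$$\pi'\succeq\pi\quad\Longrightarrow\quad\mathcal L^\star(\pi')\le\mathcal L^\star(\pi).\tag{1}$$

### C. Blind Incentives

A *blind mechanism* charges each user of edge $e$ an amount $\tau_e(r,f,t)\in\mathbb R$ after the trip. The charge may depend in any measurable way on the demand and on the flows and travel times of all edges. The mechanism may be designed for the network, $\mathcal D$ and $\nu$, but it has no other access to the state, the prior or $\pi$. We assume that, for $t$ in any bounded set, $|\tau_e|$ is bounded by a $\nu$-integrable function of $r$.

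Up to a normalizing factor, the expected cost of route $P$ to a traveller of type $s$ is

$$J_{s,P}=\mathbb E\Big[r\,p_s\sum_{e\in P}(t_e+\tau_e)\Big].$$

The factor $r$ is Bayes' rule: a traveller is more likely to be on the road on a busy day. A strategy $\sigma$ is a *Bayes-Nash equilibrium* if each type uses only routes that minimize $J_{s,P}$. Equivalently, the flow shares $f'$ of every other strategy satisfy

$$\mathbb E\Big[r\sum_e(t_e+\tau_e)(f'_e-f_e)\Big]\ge0.\tag{2}$$

As in [1], the *benefit* of a signal is the equilibrium value of $\mathcal L$ without it minus the equilibrium value with it. We use three properties of mechanisms.

- A mechanism is *efficient* if, for every prior and every $\pi$, an equilibrium exists and every equilibrium costs $\mathcal L^\star(\pi)$.
- It is *safe* if, for every prior and every public signal (including the trivial one), equilibria exist and the benefit is nonnegative however they are selected.
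- On a parallel network, it is *anonymous* if permuting the edges in $(f,t)$ permutes the charges in the same way.

By (1), an efficient mechanism is safe. More generally, under an efficient mechanism no increase in information of any kind can raise the cost.

The simplest blind mechanisms are the *rate rules*

$$\tau_e=\big(w(r)-1\big)\,t_e,\qquad w\in L^1(\nu).$$

A user pays $w(r)-1$ per minute of her trip. The operator only has to count trips and time them.

### D. Illustrative Example

Take two parallel edges, and let $r$ be $1/2$ or $3/2$ with equal probability. One edge, chosen by a fair coin, has latency $\tfrac65x$. The other has latency $1$. If a share $y$ uses the congestible edge, the expected total latency is $\tfrac32y^2+1-y$.

Uninformed users split evenly, at cost $7/8$. Informed users without tolls choose $y=2/3$, at cost $1$, so information hurts.

Now set $w(1/2)=-4$ and $w(3/2)=8/3$. Then $\mathbb E[rw]=m_1$ and $\mathbb E[r^2w]=2m_2$. Users therefore weigh constant terms correctly and count linear terms twice, as a planner would. Informed users choose the optimal share $y=1/3$, at cost $5/6$. The rates were computed without reference to the latencies or the signal.

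### E. Summary of Contributions

Section III gives three constructions. Theorem 1 treats general latencies and a known demand density. Theorem 2 treats polynomial latencies and an unknown demand law. Theorem 3 treats fixed demand, using secret offers.

Section IV gives two converses. Theorem 4 characterizes the demand laws for which blind incentives can make information both harmless and useful. Theorem 5 solves the design problem under caps. All proofs are in the appendix.

## III. Signalling & Blind Incentives

**Theorem 1.** *Suppose $\nu$ has a density $g$ that is absolutely continuous on $\mathbb R$. Then the rate rule*

$$w(r)=-1-\frac{r\,g'(r)}{g(r)}\tag{3}$$

*is efficient on every network, for all latencies allowed in Section II-A. In particular, if $\pi'\succeq\pi$, every equilibrium under $\pi'$ costs at most as much as every equilibrium under $\pi$.*

For public signals, this rule achieves the same cost as optimal signal-aware tolls. It also handles private signals, which the operator could not observe. The same function $w$ serves every network, and the demand fluctuations may be arbitrarily small.

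The rule can be made budget balanced on every day. Apply the rate to the difference between a user's trip time and that day's average trip time in her commodity. The subtracted amount does not depend on her route, so the equilibria are unchanged.

Theorem 1 rests on the following lemma.

**Lemma 1.** *Suppose $w\in L^1(\nu)$ and $c>0$ satisfy*

$$\mathbb E\big[r\,w(r)\,\ell(ry)\big]=c\,\mathbb E\big[r\big(\ell(ry)+ry\,\ell'(ry)\big)\big]\tag{4}$$

*for every $y\in[0,1]$ and every latency $\ell$ that can occur. Then the equilibria of the rate rule $w$ are exactly the minimizers of $\mathcal L$.*

For degrees in $\mathcal D$, condition (4) follows from the *moment equations*

$$\mathbb E\big[w(r)\,r^{d+1}\big]=c\,(d+1)\,m_{d+1},\qquad d\in\mathcal D.\tag{5}$$

When $\mathcal D$ is finite, the operator can satisfy (5) without knowing $\nu$. Let $k=|\mathcal D|$, and define the column vectors

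$$\phi(r)=\big(r^{d+1}\big)_{d\in\mathcal D},\qquad \psi(r)=\big((d+1)r^{d+1}\big)_{d\in\mathcal D}.$$

Let $r_1,r_2,\dots$ be further independent draws from $\nu$, independent of $(\omega,r)$ and unknown to the users. They could be the trip counts of the following days, with the bill settled afterwards.

**Theorem 2.** *For latencies with degrees in a finite set $\mathcal D$, the rate*

$$W=k\,\det\big[\phi(r),\phi(r_1),\dots,\phi(r_{k-1})\big]\cdot\det\big[\psi(r_k),\phi(r_1),\dots,\phi(r_{k-1})\big]$$

*is efficient on every network, for every $\nu$ whose support has at least $k$ points. No rate $W(r,r_1,\dots,r_N)$ with $N<k$ has this property, even on two parallel edges.*

This mechanism depends on nothing except $\mathcal D$, and it is exactly optimal from the first day. For the Bureau of Public Roads latencies, where $\mathcal D=\{0,4\}$, it needs two further counts.

If demand is fixed, the operator can supply the randomness itself. Let $r=1$, and let $F$ be the polytope of feasible edge flows. Call an edge *free* if its flow is not constant on $F$. Choose $v^0,v^1\in F$ such that $\delta_e=v^1_e-v^0_e$ is nonzero on every free edge. A generic pair has this property. For $\varepsilon\in(0,1)$, the *secret-offer mechanism* works as follows.

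1. The operator privately draws $\xi\in(0,1)$ with density $6\xi(1-\xi)$.
2. It selects an $\varepsilon$ fraction of each commodity at random, independently of types. It privately assigns them routes that carry the flow $\varepsilon(v^0+\xi\delta)$. These users are refunded their travel time and receive a bonus for complying, so compliance is strictly dominant.
3. Every other user pays nothing on edges that are not free. On each free edge she pays

$$\tau_e=\left(\frac{x_e}{\varepsilon\delta_e}\cdot\frac{2\xi-1}{\xi(1-\xi)}-1\right)t_e .$$

This mechanism uses the network and the commodity shares, but not the latencies, the prior or the signal. Because of its personal offers, it lies outside the class of Section II-C.

**Theorem 3.** *Let demand be fixed. Under the secret-offer mechanism, for every network, prior and $\pi$, equilibria exist and all have the same expected total latency $\mathcal L_\varepsilon(\pi)$, counting all users. If $\pi'\succeq\pi$, then $\mathcal L_\varepsilon(\pi')\le\mathcal L_\varepsilon(\pi)$. Moreover,*

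$$\mathcal L^\star(\pi)\le\mathcal L_\varepsilon(\pi)\le(1-\varepsilon)\mathcal L^\star(\pi)+\varepsilon\bar{\mathcal L},$$

*where $\bar{\mathcal L}$ is the larger of the expected total latencies of $v^0$ and $v^1$.*

Thus, in the fixed-demand model of [1], the benefit of signalling is nonnegative without any use of the signal. It differs from the benefit under optimal signal-aware tolls by at most $\varepsilon\bar{\mathcal L}$.

## IV. Limits of Blind Incentives

Safety alone is easy to achieve. On a parallel network, the charge $\tau_e=f_e-t_e$ forces an even split after every public signal. Information is then harmless only because it is ignored. The next theorem shows that a blind anonymous mechanism can avoid this outcome only when a rate rule is efficient.

**Theorem 4.** *Fix a demand law $\nu$, a finite or infinite degree set $\mathcal D$, and a parallel network with $n\ge2$ edges. The following are equivalent.*

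1. *The moment equations (5) with $c=1$ have a solution $w\in L^1(\nu)$.*
2. *Some blind mechanism is efficient.*
3. *Some anonymous blind mechanism is safe and gives a positive benefit for some prior and public signal.*

*These conditions hold if $\mathcal D$ is finite and the support of $\nu$ has at least $|\mathcal D|$ points. They fail if demand is deterministic. For $\mathcal D=\mathbb Z_{\ge0}$, they hold if and only if $\nu$ has a density that is absolutely continuous on $\mathbb R$, and then (3) is the only solution up to $\nu$-null sets.*

The hypothesis of Theorem 1 is therefore necessary. With fixed demand, no anonymous toll computed from flows and travel times makes information both harmless and useful, however nonlinear or nonlocal the toll is. Some further ingredient, such as the offers of Theorem 3, is needed.

The efficient rates can be large and negative when demand varies little, so we next limit the charges. Fix $0<a\le1\le b$. A mechanism is *capped* if

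$$a\,t_e\le t_e+\tau_e\le b\,t_e .$$

The case $a=1$ forbids subsidies. For a rate $w$ with values in $[a,b]$, let

$$\gamma_d(w)=\mathbb E[w\,r^{d+1}]/m_{d+1}\in[a,b].$$

For finite $\mathcal D$, let $\rho(\gamma)$ be the least $\rho$ for which some $\lambda\ge0$ satisfies

$$1+\lambda\gamma_d\,(z-1)\le\rho\,z^{d+1}\qquad\text{for all }z\ge0,\ d\in\mathcal D.\tag{6}$$

Define $\rho^\star=\min_{a\le w\le b}\rho(\gamma(w))$. The appendix shows that both minima exist.

**Theorem 5.** *Let $\mathcal D$ be finite.*

*(a) Under a capped rate rule $w$, on every network and for every prior, equilibria exist. If $\pi'\succeq\pi$ have equilibria $\sigma'$ and $\sigma$, then*

$$\mathcal L(\sigma')\le\rho(\gamma(w))\,\mathcal L^\star(\pi')\le\rho(\gamma(w))\,\mathcal L(\sigma).$$

*The ratio $\mathcal L(\sigma')/\mathcal L(\sigma)$ comes arbitrarily close to $\rho(\gamma(w))$ on parallel networks, with $\pi'$ public and $\pi=\emptyset$.*

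*(b) For every $0<\rho<\rho^\star$ there is an $n$ such that every capped blind mechanism on $n$ parallel edges has a prior and an equilibrium, without any signal, of cost greater than $\rho\,\mathcal L^\star(\emptyset)$.*

Hence $\rho^\star$ is the best worst-case price of anarchy among all capped blind mechanisms, and a rate rule attains it. Knowing the network and observing all of its edges gives no further advantage in the worst case. For each capped rate rule, the largest factor by which information can hurt equals its price of anarchy. With deterministic demand all the $\gamma_d$ are equal, so $\rho^\star$ is the untolled price of anarchy [19], whatever the caps.

The upper bound in (a) is a standard variational argument in the style of [19]. Its matching example hides which edge is which, as do examples in [5], [7]. Part (b) is the main step. It adds nearly scale-invariant noise to the latencies, in the spirit of the Hunt–Stein theorem [22], so that every mechanism behaves like a rate rule on each edge. Both lower bounds use the following lemma.

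**Lemma 2.** *If $\gamma\in[a,b]^{\mathcal D}$ and $0<\rho<\rho(\gamma)$, there is a finite list $(d_j,z_j)_{j=1}^K$, with $d_j\in\mathcal D$ and $z_j$ positive rationals, such that*

$$\sum_jz_j=K,\qquad\sum_j\frac{1-\rho\,z_j^{d_j+1}}{\gamma_{d_j}}>0 .$$

With two degrees, the optimal guarantee has a closed form.

**Corollary 1.** *Let $\mathcal D=\{0,d\}$. Let $\hat r>0$ solve $b\,\mathbb E[r(r^d-\hat r^d)_+]=a\,\mathbb E[r(\hat r^d-r^d)_+]$, and put $\beta=\min\{d+1,\ \hat r^dm_1/m_{d+1}\}$. Then*

$$\rho^\star=\Big(\beta-d\big(\tfrac{\beta}{d+1}\big)^{(d+1)/d}\Big)^{-1}.$$

*If $\beta<d+1$, an optimal rule is $w=b$ for $r>\hat r$ and $w=a$ otherwise.*

Expressions of this form are known for capped tolls set by an informed operator [20], [21]. For a blind operator, the effective strength $\beta$ depends on the spread of demand as well as on the caps.

## V. Numerical Example

Return to the network of Section II-D. Suppose a public signal names the congestible edge correctly with probability $(1+\theta)/2$, where $\theta\in[0,1]$. Consider a rate rule with $\gamma_0>0$ and $\gamma_1/\gamma_0=\beta\in[1,2]$.

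Equating the expected costs of the two edges shows that the named edge receives the share $\frac12+\theta\zeta$, where $\zeta=\frac{2}{3\beta}-\frac12$. The expected total latency is $\frac78+\frac12\theta^2(3\zeta^2+\zeta)$. This gives the following benefits.

| Mechanism | $(w(\frac12),w(\frac32))$ | $\beta$ | Benefit |
|---|---|---|---|
| No tolls | $(1,1)$ | $1$ | $-\theta^2/8$ |
| Best rule with $a=1$, $b=3$ | $(1,3)$ | $28/25$ | $-3\theta^2/49$ |
| Efficient rule | $(-4,8/3)$ | $2$ | $+\theta^2/24$ |

Without tolls, each gain in accuracy increases congestion. The capped rule removes about half of this harm, and the efficient rule turns it into a gain. An operator who missed the signal and applied the tolls of [1] to the prior would charge both edges equally, and the benefit would remain $-\theta^2/8$.

## VI. Conclusion

An operator can make information harmless without possessing any of it, provided the traffic contains a suitable fluctuation that users cannot foresee and the operator can measure. A per-minute charge then prices the externality under every information structure. We characterized the demand laws that permit this and found the best guarantee under proportional caps.

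The constructions rely on risk neutrality and on a common, known value of time, and individual bills can be highly variable. Risk-averse users and heterogeneous values of time remain open. So does the question of whether anonymity can be dropped from the third condition of Theorem 4.

## References

[1] B. L. Ferguson, P. N. Brown, J. R. Marden, "Avoiding unintended consequences: How incentives aid information provisioning in Bayesian congestion games," arXiv:2204.06046, 2022.

[2] B. L. Ferguson, P. N. Brown, J. R. Marden, "Information signaling with concurrent monetary incentives in Bayesian congestion games," *IEEE Trans. Intell. Transp. Syst.*, 2024.

[3] R. Arnott, A. de Palma, R. Lindsey, "Does providing information to drivers reduce traffic congestion?" *Transp. Res. A*, 1991.

[4] M. Wu, S. Amin, A. Ozdaglar, "Value of information in Bayesian routing games," *Oper. Res.*, 2021.

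[5] U. Bhaskar, Y. Cheng, Y. K. Ko, C. Swamy, "Hardness results for signaling in Bayesian zero-sum and network routing games," *ACM EC*, 2016.

[6] J. Nachbar, H. Xu, "The power of signaling and its intrinsic connection to the price of anarchy," arXiv:2009.12903, 2020.

[7] S. M. Griesbach, M. Hoefer, M. Klimm, T. Koglin, "Public signals in network congestion games," arXiv:2205.09823, 2022.

[8] M. Beckmann, C. B. McGuire, C. B. Winsten, *Studies in the Economics of Transportation*, Yale University Press, 1956.

[9] A. de Palma, R. Lindsey, "Information and usage of congestible facilities under different pricing regimes," *Canad. J. Econ.*, 1998.

[10] S. Boyles, K. Kockelman, S. T. Waller, "Congestion pricing under operational, supply-side uncertainty," *Transp. Res. C*, 2010.

[11] U. Bhaskar, K. Ligett, L. J. Schulman, C. Swamy, "Achieving target equilibria in network routing games without knowing the latency functions," *FOCS*, 2014.

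[12] Q. Cui, M. Fazel, S. S. Du, "Learning optimal tax design in nonatomic congestion games," arXiv:2402.07437, 2024.

[13] G. Sharon, M. W. Levin, J. P. Hanna, T. Rambha, S. D. Boyles, P. Stone, "Network-wide adaptive tolling for connected and automated vehicles," *Transp. Res. C*, 2017.

[14] P. W. Glynn, "Likelihood ratio gradient estimation for stochastic systems," *Commun. ACM*, 1990.

[15] B. Holmström, "Moral hazard and observability," *Bell J. Econ.*, 1979.

[16] A. Flaxman, A. T. Kalai, H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," *SODA*, 2005.

[17] R. J. Gibbens, F. P. Kelly, "Resource pricing and the evolution of congestion control," *Automatica*, 1999.

[18] M. Haviv, B. Oz, "Self-regulation of an unobservable queue," *Manag. Sci.*, 2018.

[19] T. Roughgarden, "The price of anarchy is independent of the network topology," *J. Comput. Syst. Sci.*, 2003.

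[20] V. Bonifaci, M. Salek, G. Schäfer, "Efficiency of restricted tolls in non-atomic network routing games," *SAGT*, 2011.

[21] B. L. Ferguson, P. N. Brown, J. R. Marden, "The effectiveness of subsidies and tolls in congestion games," arXiv:2102.09655, 2021.

[22] E. L. Lehmann, J. P. Romano, *Testing Statistical Hypotheses*, 3rd ed., Springer, 2005.

## Appendix

### Proof of Lemma 1

The derivative of $\mathcal L$ at $\sigma$ in the direction of $\sigma'$ is

$$\mathbb E\Big[r\sum_e\big(\ell_e(x_e)+x_e\ell_e'(x_e)\big)(f'_e-f_e)\Big].$$

Condition on $\omega$. This fixes $\ell_e$, $f$ and $f'$, and leaves $r$ with law $\nu$. Applying (4) with $y=f_e$ shows that the left side of (2) is $c$ times this derivative. So (2) is the first-order condition for minimizing $\mathcal L$. It is necessary and sufficient because $\mathcal L$ is convex. A minimizer exists because the strategy set is compact. ∎

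### Proof of Theorem 1

We have $g'=0$ almost everywhere on $\{g=0\}$. Hence $wg=-(rg)'$ almost everywhere, and $w\in L^1(\nu)$. Since $g$ has compact support, integration by parts gives

$$\mathbb E[r\,w\,\ell(ry)]=-\int(rg)'\;r\ell(ry)\,dr=\int rg\,\big(\ell(ry)+ry\,\ell'(ry)\big)\,dr .$$

This is (4) with $c=1$. Lemma 1 and (1) complete the proof. ∎

### Proof of Theorem 2

We use Descartes' rule of signs: a nonzero polynomial with at most $k$ terms has at most $k-1$ positive zeros, counted with multiplicity. In particular, the values of $\phi$ at $k$ distinct positive points are linearly independent.

*Sufficiency.* Put $r_0=r$ and $V=\det[\phi(r_0),\dots,\phi(r_{k-1})]$. Let $V_j$ be this determinant with $\phi(r_j)$ replaced by $\psi(r_k)$, so that $W=kVV_0$. Cramer's identity, which also holds when $V=0$, gives

$$\sum_{j=0}^{k-1}V\,V_j\,\phi(r_j)=V^2\,\psi(r_k).$$

Exchanging $r_0$ and $r_j$ turns the $j$th summand into the zeroth, because both determinants change sign. All $k$ summands therefore have the same expectation. Since $r_k$ is independent of $V$,

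$$\mathbb E[W\phi(r)]=\mathbb E[V^2]\;\mathbb E[\psi(r)].$$

With positive probability $r_0,\dots,r_{k-1}$ are distinct, so $c=\mathbb E[V^2]>0$. Users' expected costs under $W$ equal those under $w(r)=\mathbb E[W\mid r]$. This rate satisfies (5), so Lemma 1 applies.

*Necessity.* We first show that a rate $w$ that is efficient on two edges satisfies (5) for some $c\ne0$. For $d\in\mathcal D\setminus\{0\}$, take

$$\ell_1\equiv(d+1)2^{-d}m_{d+1}/m_1,\qquad\ell_2(x)=x^d .$$

The even split is the unique optimum, so it must be an equilibrium. Equating the costs of the two edges gives (5) with $c=\mathbb E[wr]/m_1$. If $c=0$, every strategy would be an equilibrium, contradicting efficiency.

Now suppose that $W(r,r_1,\dots,r_N)$ is efficient for all the stated laws. Fix distinct positive points $y_1,\dots,y_k$, and give them probabilities $p_1,\dots,p_k>0$. The vector $A(p)=\mathbb E[W\phi(r)]$ is a homogeneous polynomial of degree $N+1$ in $p$. By the previous paragraph, it is a nonzero multiple of $B(p)=\sum_jp_j\psi(y_j)$ throughout the open simplex.

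By homogeneity, $A_dB_{d'}=A_{d'}B_d$ holds identically. The coordinates of $B$ are linearly independent linear forms, so $B_d$ divides $A_d$. Hence $A=cB$ for a nonzero homogeneous polynomial $c(p)$ of degree $N$.

Fix $j$, and choose $h\ne0$ orthogonal to $\phi(y_i)$ for all $i\ne j$. On the hyperplane $p_j=0$ we have $h\cdot A=0$. The polynomial $h\cdot\phi(y)$ has $k-1$ positive zeros, so they are all simple. Therefore

$$h\cdot\psi(y_i)=y_i\,(h\cdot\phi)'(y_i)\ne0\qquad(i\ne j).$$

Thus $h\cdot B$ is a nonzero linear form on that hyperplane, and $c$ must vanish there. It follows that $p_1\cdots p_k$ divides $c$, so $N\ge k$. ∎

### Proof of Theorem 3

Let $f(\omega)\in F$ be the flow shares of the users who were not selected. These users learn nothing about $\xi$, and the total flow is

$$x=(1-\varepsilon)f+\varepsilon(v^0+\xi\delta).$$

Write $C_e(x)=x\ell_e(x)$ and $g(\xi)=6\xi(1-\xi)$. On a free edge,

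$$t_e+\tau_e=-\frac{g'(\xi)}{g(\xi)}\cdot\frac{C_e(x_e)}{\varepsilon\delta_e}.$$

Since $g(0)=g(1)=0$ and $\partial x_e/\partial\xi=\varepsilon\delta_e$, integration by parts gives

$$\mathbb E[t_e+\tau_e\mid\omega]=\mathbb E[C_e'(x_e)\mid\omega].$$

Edges that are not free have $f'_e=f_e$ and drop out of (2). So (2) is the first-order condition for minimizing the convex function $\sigma\mapsto\mathbb E\sum_eC_e(x_e)$. Equilibria are exactly its minimizers. The argument for (1) shows that the minimum $\mathcal L_\varepsilon(\pi)$ is monotone in information.

For each fixed $\xi$, the flow $x$ is produced by some strategy under $\pi$, which gives the lower bound. For the upper bound, let $f$ attain $\mathcal L^\star(\pi)$. Then use convexity, noting that $x$ is a convex combination of $f$, $v^0$ and $v^1$ with weight $1-\varepsilon$ on $f$. ∎

### Proof of Theorem 4

Condition 1 implies condition 2 by Lemma 1. It also implies condition 3. An efficient rate rule is anonymous and safe. It gives a positive benefit when the signal identifies one uniformly random edge of latency $1$ among edges of latency $2$.

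Now take a mechanism as in condition 2 or 3. Let $u=(1/n,\dots,1/n)$. For a coefficient vector $\alpha$, define

$$M_e(\alpha)=\sum_d(d+1)\,m_{d+1}\,n^{-d}\alpha_{e,d},\qquad J_e(\alpha)=\mathbb E\big[r\big(t_e+\tau_e(r,u,t)\big)\big],$$

where $t_e=\ell_e(r/n)$. These are the marginal social cost and the users' cost of edge $e$ at $u$. Put

$$M=(M_e-M_n)_{e<n},\qquad G=(J_e-J_n)_{e<n}.$$

Call $\alpha$ *strict* if none of its latencies is constant.

*Step 1: Let $\mu$ be a finitely supported prior whose support contains a strict $\alpha$. If $\int M\,d\mu=0$, then $\int G\,d\mu=0$.*

Under these hypotheses, the expected cost $\mathcal L(f;\mu)$ without a signal is strictly convex in $f$, and $u$ is its unique minimizer. It suffices to show that $u$ is an equilibrium under $\mu$, since $u$ uses every edge. Under condition 2 this follows from efficiency.

Under condition 3, let $f$ be an equilibrium under $\mu$. Form a new prior by drawing $\alpha$ from $\mu$ and permuting the edges uniformly at random. By anonymity, $u$ is an equilibrium of the new game without a signal, and it costs $\mathcal L(u;\mu)$. If the permutation is announced, the correspondingly permuted copies of $f$ form an equilibrium of cost $\mathcal L(f;\mu)$. Safety gives $\mathcal L(f;\mu)\le\mathcal L(u;\mu)$, so $f=u$.

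*Step 2: $G=\Lambda M$ for a fixed matrix $\Lambda$.*

For each $j<n$, adjust constant terms to obtain strict vectors $\alpha^{j,+}$ and $\alpha^{j,-}$ at which $M$ equals plus and minus the $j$th unit vector. Step 1 gives $G(\alpha^{j,-})=-G(\alpha^{j,+})$. Let $G(\alpha^{j,+})$ be the $j$th column of $\Lambda$.

For an arbitrary $\alpha$, apply Step 1 to the normalization of the measure

$$\delta_\alpha+\sum_{j<n}\Big[\big(1+M^{(j)}(\alpha)_-\big)\delta_{\alpha^{j,+}}+\big(1+M^{(j)}(\alpha)_+\big)\delta_{\alpha^{j,-}}\Big].$$

Here $M^{(j)}$ is the $j$th coordinate of $M$, and the subscripts denote negative and positive parts. The integral of $M$ against this measure is zero. Hence $G(\alpha)=\Lambda M(\alpha)$.

*Step 3: $\Lambda\ne0$.*

If $\Lambda=0$, then $u$ is an equilibrium under every prior, which contradicts efficiency. Under condition 3, safety applied to the trivial signal shows that all equilibria under a given prior have the same cost. That cost is then $\mathcal L(u;\mu)$, which is linear in $\mu$. Applying this to the posterior of each cell shows that every public signal has zero benefit, again a contradiction.

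*Step 4: Extracting a rate.*

By Step 3, there is a $j<n$ with $J_j-J_n=\sum_e\lambda_eM_e$, where some coefficient $\lambda_{e_0}$ is nonzero. Give every other edge the constant latency $1$. Give $e_0$ the latency $y_0+y(nx)^d$, where $d\in\mathcal D$, $y_0>0$ and $y\ge0$.

Let $h(r,t)$ be the difference in travel time plus charge between edges $j$ and $n$ when the shares are $u$, edge $e_0$ takes time $t$, and all other edges take time $1$. Then, for a constant $C$,

$$\mathbb E\big[r\,h(r,y_0+yr^d)\big]=C+\lambda_{e_0}\big(m_1y_0+(d+1)m_{d+1}\,y\big).$$

Integrate over $y_0$ against a smooth probability density $\eta$ with compact support in $(1,2)$. The left side becomes

$$\mathbb E\Big[r\int h(r,t)\,\eta(t-yr^d)\,dt\Big].$$

Differentiate from the right at $y=0$. The integrable bound on the charges justifies differentiating under the expectation. The result is (5) with $c=1$ and

$$w(r)=-\lambda_{e_0}^{-1}\int h(r,t)\,\eta'(t)\,dt .$$

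This function is $\nu$-integrable and does not depend on $d$. This proves condition 1.

*The special cases.* For finite $\mathcal D$ and at least $|\mathcal D|$ support points, take $\mathbb E[W\mid r]/\mathbb E[V^2]$ from Theorem 2. For deterministic demand, (5) requires one number to equal $d+1$ for two different degrees, which is impossible.

Finally, let $\mathcal D=\mathbb Z_{\ge0}$. Sufficiency of an absolutely continuous density was shown in the proof of Theorem 1. Conversely, (5) with $c=1$ states that

$$\mathbb E[w\chi(r)]=\mathbb E[r\chi'(r)]$$

for all polynomials $\chi$ with $\chi(0)=0$. Applying the Weierstrass theorem to $\chi'$ extends this to all smooth $\chi$ with compact support in $(0,\infty)$.

The distributional derivative of the measure $r\nu$ is therefore the finite measure $-w\nu$. So $r\nu$ has a density of bounded variation, and $\nu$ has a density $g$. Then $(rg)'=-wg$ is an integrable function. Hence $g$ has an absolutely continuous version, and $w$ is given by (3). ∎

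### Proof of Lemma 2

Consider the points

$$\Big(z-1,\ \frac{1-\rho z^{d+1}}{\gamma_d}\Big),\qquad z\ge0,\ d\in\mathcal D .$$

Suppose their convex hull misses the open positive quadrant. By separation, some nonzero $(\lambda,\lambda')\ge0$ has nonpositive inner product with all of them. Taking $z=2$ shows that $\lambda'>0$, so we may scale to $\lambda'=1$. This gives (6), contradicting $\rho<\rho(\gamma)$.

Some finite convex combination therefore has both coordinates positive. Perturb it so that its weights and its values of $z$ are positive rationals, and repeat entries to make the weights equal. The resulting list satisfies the required inequality and has $\sum_jz_j>K$. Multiplying every $z_j$ by $K/\sum_jz_j$ preserves the inequality. ∎

### Proof of Theorem 5

The set $\Gamma=\{\gamma(w):a\le w\le b\}$ is compact, as a weak-\* continuous image of a weak-\* compact set. Condition (6) holds with $\lambda=2/a$ and large $\rho$. For $d=0$ it is equivalent to $1\le\lambda\gamma_0\le\rho$. It is a closed condition, so both minima defining $\rho^\star$ exist.

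*Part (a).* Write $\gamma=\gamma(w)$. Condition (2) becomes

$$\mathbb E\sum_{e,d}\gamma_d\,m_{d+1}\,\alpha_{e,d}\,f_e^d\,(f'_e-f_e)\ge0 .$$

This is the first-order condition of a convex potential, so equilibria exist. Substituting $z=f'_e/f_e$ in (6), and using continuity at $f_e=0$, gives

$$f_e^{d+1}+\lambda\gamma_d\,f_e^d\,(f_e'-f_e)\le\rho(\gamma)\,(f_e')^{d+1}.$$

Multiply by $m_{d+1}\alpha_{e,d}$, sum, and take expectations, with $f$ an equilibrium and $f'$ an optimum under $\pi'$. This proves the first inequality. The second follows from (1).

For tightness, fix $0<\rho<\rho(\gamma)$ and take the list from Lemma 2. Use $K$ parallel edges with

$$\ell_j(x)=\frac{(Kx)^{d_j}}{\gamma_{d_j}\,m_{d_j+1}}.$$

At the even split every edge has user cost $1$, so this flow is an equilibrium. Its total latency is $\frac1K\sum_j1/\gamma_{d_j}$. The flow $(z_j/K)_j$ has total latency $\frac1K\sum_jz_j^{d_j+1}/\gamma_{d_j}$, which is smaller by a factor greater than $\rho$.

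Choose an integer $N$ such that every $Nz_j$ is an integer. Replace edge $j$ by $Nz_j$ copies, each with latency $\ell_j(Nz_jx)$, and divide both flows evenly among the copies. The first flow is still an equilibrium, both costs are unchanged, and the second flow is now uniform.

Finally, permute the edges uniformly at random. Without a signal, the uniform flow is an equilibrium. When the permutation is announced, the first flow is an equilibrium. The ratio of their costs exceeds $\rho$.

*Part (b). Step 1: Choosing $n$.* Every $\gamma\in\Gamma$ has a list as in Lemma 2, and the strict inequality persists near $\gamma$. By compactness, we can partition $\Gamma$ into finitely many classes, say $H$, with one list for each class. All lists have length at most some $K$. Throughout each class, the sum in Lemma 2 is at least some $\delta>0$. Choose $n$ so that

$$\delta\,(n-HK)/K-HK\rho/a\ge1 .$$

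Suppose each of $n$ edges is given a vector $\gamma^e\in\Gamma$. Group the edges by class, and fill each group with complete copies of its list. Assign $(d_e,z_e)=(0,1)$ to the remaining edges, of which there are fewer than $HK$. Then

$$\sum_ez_e=n,\qquad\sum_e\frac{1-\rho z_e^{d_e+1}}{\gamma^e_{d_e}}\ge1 .\tag{7}$$

All the $z_e$ come from a fixed finite set.

*Step 2: Nearly scale-invariant noise.* For large $N$, let $Y_1,\dots,Y_n$ be independent with density

$$p(y)=\frac{1}{N(1+\exp y)}\qquad\text{on }[-N,N].$$

This is a probability density because $p(y)+p(-y)=1/N$. The function $\tilde p(y)=p(y)\exp y=p(-y)$ is also a probability density, so $\mathbb E[\exp Y_e]=1$.

Both densities are monotone on $[-N,N]$ and bounded by $1/N$. Translating either one by $s$ therefore changes it by at most $2|s|/N$ in $L^1$. Let $\tilde{\mathbb E}_e$ denote expectation when $Y_e$ has density $\tilde p$ and the other coordinates have density $p$.

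Given a capped blind mechanism, define for positive travel times

$$\omega_e(r,t)=1+\tau_e(r,u,t)/t_e\in[a,b],$$

where $u$ is the uniform flow. Set

$$w_e(r)=\tilde{\mathbb E}_e\big[\omega_e\big(r,(\exp Y_j)_j\big)\big],\qquad\gamma^e=\gamma(w_e)\in\Gamma .$$

Choose $(d_e,z_e)$ as in (7).

*Step 3: An exact equilibrium.* For $c\in[1/b,1/a]^n$, consider the prior with

$$\ell_e(x)=c_e\,\exp(Y_e)\,(nx)^{d_e}/m_{d_e+1}.$$

At the flow $u$, the users' cost of edge $e$ is $c_eR_e(c)$, where

$$R_e(c)=\frac{1}{m_{d_e+1}}\,\mathbb E_r\Big[r^{d_e+1}\,\tilde{\mathbb E}_e\big[\omega_e\big(r,(\exp(Y_j+s_j))_j\big)\big]\Big],\qquad s_j=\log\frac{c_j\,r^{d_j}}{m_{d_j+1}} .$$

The shifts satisfy $|s_j|\le C_0$, where $C_0$ depends only on $a$, $b$, $\nu$ and $\mathcal D$. We have $R_e(c)\in[a,b]$. The translation bound shows that $R_e$ is continuous in $c$ and that

$$\big|R_e(c)-\gamma^e_{d_e}\big|\le 2bnC_0/N .\tag{8}$$

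By Brouwer's theorem, the map $c\mapsto(1/R_e(c))_e$ has a fixed point in $[1/b,1/a]^n$. At this point every edge has user cost $1$, so $u$ is an equilibrium.

*Step 4: Its cost.* Under this prior, a flow $f$ costs $\mathcal L(f)=\sum_ec_ef_e(nf_e)^{d_e}$. The flow $z/n$ is feasible. By (7), (8) and $c_e=1/R_e(c)$,

$$n\big(\mathcal L(u)-\rho\,\mathcal L(z/n)\big)=\sum_ec_e\big(1-\rho z_e^{d_e+1}\big)\ge1-O(n^2/N).$$

The implied constant depends on neither $N$ nor the mechanism. For large $N$, we conclude that $\mathcal L(u)>\rho\,\mathcal L^\star(\emptyset)$. ∎

### Proof of Corollary 1

The difference between the two sides of the equation for $\hat r$ is continuous and strictly decreasing in $\hat r$, and it changes sign. So $\hat r$ exists and is unique.

Every $w$ with values in $[a,b]$ satisfies $\mathbb E[w\,r(r^d-\hat r^d)]\le0$, with equality for the threshold rule. The largest value of $\gamma_d/\gamma_0$ is therefore $\hat r^dm_1/m_{d+1}$. Mixing the threshold rule with $w\equiv1$ attains every ratio between $1$ and this value, including $\beta$.

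For $0<\beta'\le d+1$, define

$$\kappa(\beta')=\min_{z\ge0}\big(\beta'(1-z)+z^{d+1}\big)=\beta'-d\big(\tfrac{\beta'}{d+1}\big)^{(d+1)/d}.$$

The minimum is attained at $z_0=(\beta'/(d+1))^{1/d}\le1$. The function $\kappa$ is positive and nondecreasing, with $\kappa(d+1)=1$.

Suppose $\gamma_d/\gamma_0=\beta'$. Then (6) holds with $\rho=\lambda\gamma_0=1/\kappa(\beta')$. Conversely, (6) implies $\lambda\gamma_0\le\rho$, and hence

$$1\le\lambda\gamma_d(1-z_0)+\rho z_0^{d+1}\le\rho\,\kappa(\beta').$$

Thus $\rho(\gamma)=1/\kappa(\beta')$. Since $\kappa$ is nondecreasing and $\rho(\gamma)\ge1$ always holds, $\rho^\star=1/\kappa(\beta)$. ∎
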